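# Nash Equilibrium Strategies for a DC Pension Plan with General State-Dependent Risk Aversion: Multiperiod Mean-Variance Selection without Positivity of Wealth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unconstrained multiperiod mean-variance investment for a defined contribution (DC) pension plan with stochastic wages. Wang and Chen derived a linear equilibrium strategy for the risk aversion $\gamma_t/x$, on the premise that the wealth $x$ stays positive. We remove both the premise and the special form of the risk aversion. The risk tolerance may be any Borel function of wealth and wage with polynomial growth. The shocks are independent over time, with matching moments and nondegenerate return covariances. If the tolerance is continuous, a subgame perfect equilibrium exists for every such distribution and needs only two real numbers of memory. If instead returns have a density given wage growth, a feedback equilibrium exists outside a null set of states, which is almost surely never entered from outside. In that case, if the tolerance is almost everywhere nonzero, the equilibrium mean and variance are almost everywhere unique for almost all risk aversion coefficients. We also bound the error of the linear formula when the risk aversion and the wealth-to-wage ratio are large. Finally, we give a three-period binomial market that has no feedback equilibrium.

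## 1. Introduction

A member of a defined contribution (DC) pension plan pays a fixed share of each wage into a fund and bears the investment risk until retirement. The mean-variance criterion is a common description of the member's preferences. It is time-inconsistent: a plan that is best today need not be best tomorrow.

There are two standard responses. The member can commit to the initially optimal plan, as in Li and Ng [1]. Alternatively, following Strotz [2], the member's successive selves can be treated as the players of a game. Basak and Chabakauri [3] solve this game for constant risk aversion. Björk and Murgoci [4] develop its general discrete-time theory and leave the existence of equilibria open.

A constant risk aversion makes the amount invested independent of wealth. Björk et al. [5] therefore use the risk aversion $\gamma/x$ in continuous time, and Wu [6] uses it in discrete time. Wang and Chen [7] add stochastic contributions. Their main result [7, Theorem 12] is a strategy that is linear in wealth and contribution.

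That theorem requires positive wealth throughout the horizon, because the model has no meaning for $x\le 0$ [7, Remark 13]. The requirement is not innocuous. If returns have full support, every nonzero position violates it with positive probability. In every market, some of the deviations against which an equilibrium must be tested violate it.

Remedies are known when there are no contributions. Bensoussan et al. [8] keep wealth positive through a short-selling prohibition. Ni et al. [9] use an affine risk tolerance, which may become negative. Cui et al. [10] use a piecewise linear tolerance with its kink at a discounted target. All of these rely on a linear or two-piece linear solution.

The general existence theorems do not cover the problem either. Bayraktar and Han [11] require inf-compact running costs and transitions that are setwise continuous in the control. They observe that this continuity fails at a zero risky position [11, Remark 3.8], and they treat mean-variance examples through explicit solutions. He and Sun [12] require compact action sets, bounded expected payoffs and atomless shocks.

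The goal of this paper is to solve the existence problem in the market of [7] for a general risk aversion, with no restriction on the sign of wealth. Under a growth condition on the risk tolerance and a matching moment condition, our contributions are the following.

1. Every continuous tolerance admits an equilibrium with a two-dimensional memory. The shocks may have atoms.
2. If returns have a conditional density, every Borel tolerance admits a feedback equilibrium outside a null set of states. Its mean and variance are generically unique, in the sense of Theorem 7(iii), even among history-dependent equilibria.
3. If returns and wage growth have a joint density and contributions are nonnegative, every homogeneous extension of $\gamma_t/x$ has a feedback equilibrium covering *all* states with $x>0$, for *all* coefficients $\gamma_t>0$.
4. For large risk aversion and a large wealth-to-wage ratio, the formula of [7] is correct up to an explicit tail term. The term vanishes for bounded shocks.
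5. For the tolerance $x^+/(2\gamma_t)$ in a binomial market, a feedback equilibrium can fail to exist.

To our knowledge these results are new, but several ideas are borrowed. The recursion on sets of promised payoffs follows Harris [13] and Abreu et al. [14], and we make it measurable with a theorem of Mertens [15], as is done in [12]. Peleg and Yaari [16] discovered that ties can prevent consistent planning, and Goldman [17] showed that history dependence can restore it in deterministic problems. Our a priori bound is related to [10, Proposition 3.1] and to the estimates for trading gains in Schweizer [18].

Section 2 formulates the model, and Section 3 states the main theorem. Section 4 treats two special cases. Section 5 works out the counterexample, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. Model Formulation

There are $T$ periods, $n$ risky assets, and a riskless asset with deterministic gross return $r_t>0$. Let $P_t\in\mathbb R^n$ be the excess return vector, $q_t>0$ the wage growth factor, and $c\in\mathbb R$ the contribution rate. If the amounts $u_t\in\mathbb R^n$ are held in the risky assets, wealth and wage follow

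$$X_{t+1}=r_t(X_t+cY_t)+P_t'u_t,\qquad Y_{t+1}=q_tY_t. \tag{1}$$

The state $s=(x,y)$ lies in $S=\mathbb R\times(0,\infty)$. With $\xi_t=(P_t,q_t)$, we write (1) as $s_{t+1}=\Gamma_t(s_t,u_t,\xi_t)$. Fix $p\ge1$ and put

$$\mu_t=\mathrm E[P_t],\quad \sigma_t=\operatorname{Cov}(P_t),\quad R_t=\prod_{k=t}^{T-1}r_k,\quad \ell_t=1+|P_t|+q_t,\quad \rho(s)=(1+|x|+y)^p .$$

In state $s$, the decision-maker at time $t$ maximizes

$$J_t=2\tau_t(s)\,\mathrm E_t[X_T]-\operatorname{Var}_t[X_T], \tag{2}$$

where $\tau_t:S\to\mathbb R$ is the *risk tolerance*. Where $\tau_t>0$, this is equivalent to maximizing $\mathrm E_t[X_T]-\operatorname{Var}_t[X_T]/(2\tau_t)$. The value $\tau_t=0$ represents infinite risk aversion.

The next two assumptions hold throughout.

*Assumption 1.* The vectors $\xi_0,\dots,\xi_{T-1}$ are independent, $\mathrm E[\ell_t^{2p}]<\infty$, and each $\sigma_t$ is positive definite.

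*Assumption 2.* Each $\tau_t$ is Borel, and $\tau_t/\rho$ is bounded.

The third is used only where stated. It allows deterministic wages.

*Assumption 3.* For each $t$, the conditional law of $P_t$ given $q_t$ is almost surely absolutely continuous on $\mathbb R^n$.

*Remark 4.* The model of [7] prescribes $\tau_t=x/(2\gamma_t)$ for $x>0$, with constants $\gamma_t>0$. We call any extension to $S$ that satisfies Assumption 2 a *completion*. Examples are $x^+/(2\gamma_t)$ and $|x|/(2\gamma_t)$. For these we can take $p=1$, so only the second moments used in [7] are needed. Assumption 2 also covers the powers $|x|^k$ with $0<k\le p$, the tolerance of [10], wage-dependent targets, and step functions.

## 3. Equilibrium Strategy and Equilibrium Value Function

A *history* $\mathsf h_t=(s_0,u_0,\xi_0,\dots,u_{t-1},\xi_{t-1})$ records the initial state, the past positions and the observed shocks. It determines $s_t$. A *strategy* $\pi$ consists of Borel maps $\mathsf h_t\mapsto\pi_t(\mathsf h_t)\in\mathbb R^n$. It is a *feedback* strategy if $\pi_t$ depends only on $s_t$.

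Let $J_t^\pi(\mathsf h_t,u)$ be the value of (2) when $u$ is held at time $t$ and $\pi$ is followed afterwards. We set it to $-\infty$ if $X_T$ is not square integrable.

*Definition 5.* Borel sets $O_0,\dots,O_{T-1}\subseteq S$, with $O_T=S$, are *invariant* if $\Gamma_t(s,u,\xi_t)\in O_{t+1}$ almost surely for every $s\in O_t$ and every $u\in\mathbb R^n$. A strategy $\pi$ is an *equilibrium on* an invariant family $(O_t)$ if

$$J_t^\pi(\mathsf h_t,\pi_t(\mathsf h_t))=\sup_{u\in\mathbb R^n}J_t^\pi(\mathsf h_t,u)>-\infty\qquad\text{whenever }t<T,\ s_t\in O_t .$$

It is an *equilibrium* if every $O_t=S$. It is an *a.e. equilibrium* if every $S\setminus O_t$ is Lebesgue null.

For feedback strategies and $O_t=S$, this is the notion used in [4, 7]. Invariance means that no deviation can reach the exceptional states with positive probability. Where $\tau_t>0$, the equilibrium value function in the normalization of [7] is $V_t=\sup_uJ_t^\pi/(2\tau_t)$.

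### 3.1. The Recursions for the Equilibrium Moments

We call $z=(g,h)=(\mathrm E_t[X_T],\mathrm E_t[X_T^2])$ a *moment pair* and write

$$v(z)=h-g^2,\qquad j_t(s,z)=2\tau_t(s)g-v(z).$$

The pair generated by $\pi$ at a history is $z_t^\pi=(g_t^\pi,h_t^\pi)$. For feedback strategies, the extended Bellman equation takes the form $z_T(s)=(x,x^2)$ and

$$\bar z_t(s,u)=\mathrm E\big[z_{t+1}(\Gamma_t(s,u,\xi_t))\big],\qquad \hat u_t(s)\in\arg\max_u j_t(s,\bar z_t(s,u)),\qquad z_t(s)=\bar z_t(s,\hat u_t(s)). \tag{3}$$

The function maximized in (3) may be neither concave nor continuous. We therefore also use a set-valued recursion, starting from $\mathcal E_T(s)=\{(x,x^2)\}$:

$$\begin{aligned}
\mathcal A_t(s,u)&=\{\mathrm E[Z(\xi_t)]:\ Z\text{ Borel},\ Z(\xi_t)\in\mathcal E_{t+1}(\Gamma_t(s,u,\xi_t))\text{ a.s.}\},\\
W_t(s)&=\sup_u\ \inf_{z\in\mathcal A_t(s,u)}j_t(s,z),\\
\mathcal E_t(s)&=\Big\{z\in\bigcup_u\mathcal A_t(s,u):\ j_t(s,z)\ge W_t(s)\Big\}.
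\end{aligned} \tag{4}$$

One estimate controls both recursions. Call a continuous function $\omega$ on $S$ a *weight with constant $M$* if, for all $t$ and $s$,

$$y\le\omega(s)\le M\rho(s),\qquad |\tau_t(s)|\le M\omega(s),\qquad \|\omega(\Gamma_t(s,0,\xi_t))\|_{L^2}\le M\omega(s). \tag{5}$$

The function $\rho$ is a weight, and we use it unless another is specified. Given constants $C_t$, define

$$\mathcal Z_t(s)=\Big\{z=(g,h):\ 0\le v(z)\le C_t^2\omega(s)^2,\ \ |g-R_tx|\le C_t\big(\sqrt{v(z)}+y\big)\Big\}.$$

A pair is *attainable from $(s,u)$* at time $t$ if it equals $\mathrm E[Z]$ for a random pair $Z$ that lies almost surely in $\mathcal Z_{t+1}(\Gamma_t(s,u,\xi_t))$.

**Proposition 6.** *There are constants $C_0,\dots,C_{T-1}$ and $C_T=0$ with the following property. If $z$ is attainable from $(s,u)$, $z^0$ is attainable from $(s,0)$, and $j_t(s,z)\ge j_t(s,z^0)$, then*

$$|u|\le C_t\,\omega(s)\qquad\text{and}\qquad z\in\mathcal Z_t(s).$$

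*The constants depend only on $T$, $(r_t)$, $c$, $M$, an upper bound on the $\mathrm E[\ell_t^2]$, and a positive lower bound on the eigenvalues of the $\sigma_t$. Every equilibrium on an invariant family $(O_t)$ satisfies $|\pi_t|\le C_t\omega(s_t)$ and $z_t^\pi\in\mathcal Z_t(s_t)$ whenever $s_t\in O_t$.*

*Proof.* See Appendix A. $\square$

### 3.2. Existence and Uniqueness

The main result is the following.

**Theorem 7.** *Let Assumptions 1 and 2 hold.*

*(i) If every $\tau_t$ is continuous, an equilibrium exists. It can be taken of the form*

$$\pi_t=U_t(s_t,\zeta_t),\qquad \zeta_{t+1}=\Psi_t(s_t,\zeta_t,u_t,\xi_t),$$

*with Borel maps $U_t,\Psi_t$ and a memory $\zeta_t\in\mathbb R^2$ that equals the current moment pair. The equilibrium moment pairs at an initial state $s$ form exactly the nonempty compact set $\mathcal E_0(s)$.*

*(ii) If Assumption 3 holds, a feedback a.e. equilibrium exists, with no continuity required of $\tau_t$. It satisfies (3) on its invariant family.*

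*(iii) Let Assumption 3 hold, and let $\tau_t=\psi_t+\lambda_t\phi_t$, where $\psi_t$ and $\phi_t$ satisfy Assumption 2 and $\phi_t\neq0$ a.e. For Lebesgue almost every $(\lambda_0,\dots,\lambda_{T-1})\in\mathbb R^T$, any two a.e. equilibria have the same moment pair at all histories whose current state is outside a null set. This includes history-dependent equilibria.*

*Proof.* See Appendix B. $\square$

*Remark 8.* Parts (i) and (ii) need no genericity. In part (iii), the choice $\psi_t=0$ and $\lambda_t=1/(2\gamma_t)$ gives uniqueness for almost all risk aversion coefficients. The uniqueness concerns means, variances and values, not portfolios.

Continuity cannot be dropped from (i), and the null set cannot be dropped from (ii). To see this, take $T=2$, $n=1$, $c=0$, $r_t=q_t=1$ and $P_t\sim N(1,1)$. Let $\tau_0=0$ and $\tau_1=1+\mathbf 1_{\{x=0\}}$. The last decision-maker must hold $u_1=\tau_1$. At $x_0=0$, the first then receives $-1-u^2$ for $u\ne0$ and $-4$ for $u=0$, so there is no best reply.

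## 4. Special Cases

*Special Case 1.* Suppose that the tolerance is *homogeneous*: $\tau_t(ks)=k\tau_t(s)$ for $k>0$. This says that preferences do not depend on the currency unit. The exceptional set can then be located.

**Theorem 9.** *Suppose that each $\xi_t$ has a density on $\mathbb R^{n+1}$.*

*(i) For every homogeneous tolerance, the sets $O_t=\{x+cy\ne0\}$, $t<T$, are invariant, and (3) yields a homogeneous feedback equilibrium on them. If $c\ge0$, they contain every state with $x>0$.*

*(ii) Let $\tau_t=\phi_t/(2\gamma_t)$, with $\phi_t$ homogeneous and a.e. nonzero, for example $\phi_t=|x|$. For almost every $(\gamma_t)\in(0,\infty)^T$, all equilibria on $(O_t)$ have the same value of (2) at every history with $s_t\in O_t$.*

*Proof.* See Appendix C. $\square$

*Special Case 2.* We now compare equilibria with the linear formula. The next proposition restates the calculation of [7] in our setting. It identifies the completion that the formula solves, namely one in which an insolvent member prefers a *lower* mean.

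**Proposition 10.** *If $\tau_t=x/(2\gamma_t)$ on all of $S$, the equilibrium is unique. Its moments have the form $g_t^{\rm lin}=\alpha_tx+\beta_tcy$ and $h_t^{\rm lin}=K_tx^2+F_txcy+D_tc^2y^2$. With $\eta_{t+1}=K_{t+1}\sigma_t+(K_{t+1}-\alpha_{t+1}^2)\mu_t\mu_t'$, the strategy is*

$$u_t^{\rm lin}=\eta_{t+1}^{-1}\Big\{\Big[\frac{\alpha_{t+1}x}{2\gamma_t}+r_t(\alpha_{t+1}^2-K_{t+1})(x+cy)+\alpha_{t+1}\beta_{t+1}\mathrm E[q_t]\,cy\Big]\mu_t-\frac{F_{t+1}}2\mathrm E[q_tP_t]\,cy\Big\}. \tag{6}$$

*The coefficients are determined by (3), and (6) is formula (17) of [7].*

*Proof.* See Appendix D. $\square$

For other completions, the error in (6) is controlled by the tail term

$$\varepsilon(L)=\max_t\mathrm E\big[\ell_t^2\,\mathbf 1_{\{\ell_t>L\}}\big].$$

**Theorem 11.** *Fix $A\ge1$. There are constants $B,C\ge1$, depending only on $A$, $T$, $c$ and the market, with the following property. Let $L\ge1$ and $\gamma:=\min_t\gamma_t\ge BL$. Let $\tau$ be any completion with $|\tau_t|\le A(|x|/\gamma+y)$, and let $\pi$ be any equilibrium on an invariant family $(O_t)$. Then, at every history with $t<T$, $s_t=(x,y)\in O_t$ and $x\ge(BL)^{T-t}y$,*

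$$\frac{|\pi_t-u_t^{\rm lin}|}{x}+\frac{|g_t^\pi-g_t^{\rm lin}|}{x}+\frac{|h_t^\pi-h_t^{\rm lin}|}{x^2}\le C\,\varepsilon(L)^{2^{-(T-1-t)}} . \tag{7}$$

*In particular, if every $\ell_t\le L$ almost surely, then $\pi_t=u_t^{\rm lin}$ at these histories.*

*Proof.* See Appendix D. $\square$

*Remark 12.* Theorem 11 replaces the positivity premise of [7] by conditions on the data and the current state, and it allows all deviations. If the shocks have moments of every order, the bound in (7) decays faster than every power of $L$.

## 5. Numerical Illustration

The following example shows that memory cannot be removed from Theorem 7(i), and that Assumption 3 cannot be removed from Theorem 7(ii). Its parameters are chosen for exact calculation and are not calibrated.

### 5.1. Parameter Values

Let $T=3$, $n=1$, $c=1$ and $r_t=1$. For $0<\delta\le1/2$, take the following data.

| $t$ | values of $P_t$ | probabilities | $q_t$ | $\tau_t$ |
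|---|---|---|---|---|
| 0 | $1,\ -\delta$ | $1/2,\ 1/2$ | $1000$ | $2000x^+$ |
| 1 | $2,\ -1$ | $1/2,\ 1/2$ | $1$ | $1000x^+$ |
| 2 | $2,\ -1$ | $2/3,\ 1/3$ | $1$ | $2x^+$ |

The market is free of arbitrage and has positive risk premia. The risk aversion has the form $\gamma_t/x$ for $x>0$.

The choice $r_t=1$ is only a normalization. The variables $R_tX_t$, $R_tY_t$ and $R_{t+1}u_t$ reduce any interest rates to this case, with rescaled $q_t$ and $\gamma_t$. Multiplying $P_t$ by a small constant makes gross returns positive and only rescales the positions.

### 5.2. Nonexistence of a Feedback Equilibrium

**Theorem 13.** *For all sufficiently small $\delta>0$, this model has no feedback equilibrium, and no feedback a.e. equilibrium.*

*Proof.* Suppose that there is a feedback a.e. equilibrium on $(O_t)$. By Fubini's theorem and a change of currency unit, we may assume that $(x,0.001)\in O_0$ for a.e. $x$. Take $Y_0=0.001$, so that $Y_1=Y_2=1$. Every wealth level is reached with positive probability by some position. Invariance therefore gives $\mathbb R\times\{1\}\subseteq O_1\cap O_2$. We omit the last contribution from all means, which affects no decision.

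*(1) Time 2.* Here $\mu_2=1$ and $\sigma_2=2$, so $u_2=x^+$. The mean is $x+x^+$ and the variance is $2(x^+)^2$.

*(2) Time 1.* Put $w=x+1$ and $\tau=1000x^+$. If $w\le0$, then $\tau=0$, and $u=0$ is the only position with zero variance. Its mean is $w$.

Let $w>0$. For $u\le-w/2$, the mean is constant and the variance is strictly decreasing in $u$. Hence $u<-w/2$ is never optimal. On the other two ranges, direct calculation gives the following.

| range | mean | variance | vertex of the objective |
|---|---|---|---|
| $-w/2\le u\le w$ | $2w+u$ | $14u^2+2wu+2w^2$ | $u_-=(\tau-w)/14$ |
| $u\ge w$ | $3(w+u)/2$ | $(41u^2+26wu+5w^2)/4$ | $u_+=(6\tau-13w)/41$ |

The maxima over these ranges exceed the value at $u=w$ by

$$\frac{((15w-\tau)^+)^2}{14}\qquad\text{and}\qquad\frac{9((\tau-9w)^+)^2}{41},$$

respectively. They are equal at exactly one ratio $\tau/w=\theta$, and $11<\theta<12$. This ratio occurs at $x^*=\theta/(1000-\theta)>0.011$, where the tolerance $\tau^*$ lies in $(11,12.2)$. The equilibrium mean and variance at time 1 are therefore

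$$(g(x),v(x))=\begin{cases}(w,\ 0),&x\le-1,\\[2pt] \Big(\dfrac{27w+\tau}{14},\ \dfrac{27w^2+\tau^2}{14}\Big),&-1<x<x^*,\\[8pt] \Big(\dfrac{42w+9\tau}{41},\ \dfrac{9(w^2+\tau^2)}{41}\Big),&x>x^*.\end{cases} \tag{8}$$

At $x^*$, the only best replies are $u_-$ and $u_+$. They give the left and right limits $(g_\mp,v_\mp)$ of (8), respectively. Put $d=g_+-g_-$. Then

$$d>\tfrac{141}{41}-\tfrac{38}{14}>0.7,\qquad v_+-v_-=2\tau^*d,$$

where the equality expresses indifference at $x^*$.

Away from the break points $-1$, $0$ and $x^*$, we have $g'\ge1$. On the three intervals to the left of $x^*$, the ratio $v'/g'$ equals $0$, $2w$ and $(54w+2000\tau)/1027$. Each of these is at most $2\tau^*$. To the right of $x^*$,

$$\frac{v'}{g'}=\frac{18(w+1000\tau)}{9042}\ge2\tau^*-\frac{84\tau^*}{9042}\ge2\tau^*-\frac d4 .$$

Set $\Lambda^*=2\tau^*+(g_++g_-)/2$, which lies in $(22,29)$. Since $g$ is increasing,

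$$g+\frac{v'}{g'}\le\Lambda^*-\frac d2\quad(x<x^*),\qquad g+\frac{v'}{g'}\ge\Lambda^*+\frac d4\quad(x>x^*). \tag{9}$$

*(3) Time 0.* Let $0<x_0<0.01$ and $a=x_0+0.001$, so that $a\in(0,x^*)$. The objective is

$$J^\delta(u)=\tau_0\,[g(a+u)+g(a-\delta u)]-\tfrac12[v(a+u)+v(a-\delta u)]-\tfrac14[g(a+u)-g(a-\delta u)]^2 .$$

First set $\delta=0$ in this expression. With $\Lambda=4000x_0+g(a)$, and up to an additive constant,

$$2J^0(u)=\big(\Lambda g-v-\tfrac12g^2\big)(a+u).$$

Let $u^*=x^*-a$ and suppose that $|\Lambda-\Lambda^*|\le d/8$. By (9), the piecewise derivative of $2J^0$ is at least $d/8$ for $u<u^*$ and at most $-d/8$ for $u>u^*$. The function is continuous except at $u^*$, where its right limit minus its left limit is $d(\Lambda-\Lambda^*)$.

As $x_0$ runs through $(0,0.01)$, $\Lambda$ increases continuously from below $3$ to above $40$. So there are nondegenerate compact intervals $I_\pm\subset(0,0.01)$ on which $\pm(\Lambda-\Lambda^*)\in[d/16,d/8]$.

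By Proposition 6, the equilibrium positions at these states satisfy $|u|\le\bar u$ for some $\bar u\ge1$. This bound is independent of $\delta$ and of the equilibrium. For small $\delta$ and $|u|\le\bar u$, the point $a-\delta u$ stays in $(0,x^*)$, where $g$ and $v$ are polynomials. Hence $J^\delta-J^0$ and its piecewise derivative are $O(\delta)$, uniformly for $x_0\in I_\pm$ and $|u|\le\bar u$.

For small $\delta$, it follows that $J^\delta$ is strictly increasing on $[-\bar u,u^*)$ and strictly decreasing on $(u^*,\bar u]$. Its right limit at $u^*$ is the strictly larger one on $I_+$, and its left limit is the strictly larger one on $I_-$.

A feedback strategy makes a single choice at the time-1 state $(x^*,1)$. If it chooses $u_-$, then $J^\delta(u^*)$ is the left limit, and no $x_0\in I_+$ has a maximizer in $[-\bar u,\bar u]$. If it chooses $u_+$, the same holds on $I_-$. Both intervals have positive length, which is a contradiction. $\square$

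*Remark 14.* By Theorem 7(i), the example does have an equilibrium with memory. It also shows that positivity along the path of (6) does not make (6) an equilibrium for a given completion. At time 1, formula (6) gives $u_-$. When $\theta<\tau/w<15$, this position keeps wealth positive at all remaining decision dates, but the unique best reply is $u_+$.

## 6. Conclusion

We have studied the DC pension game of [7] for general risk aversion, without assuming that wealth stays positive. Under Assumptions 1 and 2, the findings are as follows.

1. A continuous tolerance always admits an equilibrium, although memory may be necessary.
2. A conditional return density gives a feedback a.e. equilibrium for every Borel tolerance, with generic uniqueness of its moments as in Theorem 7(iii).
3. The linear formula remains accurate in the regime of Theorem 11, but it can fail outside that regime even when it keeps wealth positive.

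We do not obtain a closed form for general tolerances. We also leave open whether the null set in Theorem 7(ii) can be removed when the tolerance is continuous.

## Appendix

The letter $C$ denotes a constant that may change from line to line. A pair in $\mathcal Z_t(s)$ satisfies $|g|\le C\rho(s)$ and $0\le h\le C\rho(s)^2$. Moreover,

$$\rho(\Gamma_t(s,u,\xi_t))^2\le C(1+|s|+|u|)^{2p}\,\ell_t^{2p}. \tag{10}$$

This gives integrability, and domination on bounded sets of $(s,u)$, wherever they are needed below.

### A. Proof of Proposition 6

With $C_T=0$ we have $\mathcal Z_T(s)=\{(x,x^2)\}$. Suppose that $C_{t+1}$ has been chosen.

Let $z=(g,h)=\mathrm E[Z]$ be attainable from $(s,u)$. Write $Z=(G,H)$, $(X',Y')=\Gamma_t(s,u,\xi_t)$ and $\Delta=G-R_{t+1}X'$. Then

$$v:=v(z)=\mathrm E[v(Z)]+\operatorname{Var}(G).$$

The definition of $\mathcal Z_{t+1}$ gives $\|\Delta\|_{L^2}\le C_{t+1}(\sqrt v+\|q_t\|_{L^2}\,y)$. Taking standard deviations and means in $R_{t+1}X'=G-\Delta$ yields

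$$R_{t+1}\sqrt{u'\sigma_tu}\le\sqrt v+\|\Delta\|_{L^2},\qquad g-R_tx=\mathrm E[\Delta]+R_tcy+R_{t+1}\mu_t'u .$$

Since $\sigma_t$ is positive definite,

$$|u|+|g-R_tx|\le C(\sqrt v+y). \tag{A.1}$$

When $u=0$, the wealth $X'$ is deterministic, so $\operatorname{Var}(G)\le\|\Delta\|_{L^2}^2$. Both $v(Z)$ and $\Delta^2$ are at most $C\omega(X',Y')^2$. By (5) and (A.1), the pair $z^0=(g^0,h^0)$ therefore satisfies

$$v(z^0)\le C\omega(s)^2,\qquad |g^0-R_tx|\le C\omega(s).$$

The inequality $j_t(s,z)\ge j_t(s,z^0)$ now gives

$$v\le v(z^0)+2|\tau_t(s)|\,|g-g^0|\le C\omega(s)\big(\omega(s)+\sqrt v\big).$$

Hence $\sqrt v\le C\omega(s)$. Together with (A.1), this determines a suitable $C_t$.

The assertion about equilibria follows by backward induction. If $s_t\in O_t$, invariance and the induction hypothesis show that every position $u$ produces a pair attainable from $(s_t,u)$. The equilibrium position does at least as well as $u=0$, so the first assertion applies. $\square$

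### B. Proof of Theorem 7

We use the following published results.

**(F1)** [19, Theorems 18.13 and 18.19]. A measurable correspondence with nonempty compact values in $\mathbb R^d$ has a measurable selection. Consider an objective that is measurable in the parameter and continuous in the choice variable. Its maximum over such a correspondence is measurable, and its maximizers form a correspondence of the same kind. A locally bounded correspondence with closed graph is measurable.

**(F2)** (Artstein [20]). Let $Z_k$ be uniformly integrable $\mathbb R^d$-valued functions on a probability space, with $\mathrm E[Z_k]\to z$. Then there is an integrable $Z$ with $\mathrm E[Z]=z$ that is almost surely a limit point of $(Z_k)$.

**(F3)** (Mertens [15]). Let $\Theta$ and $\Xi$ be Polish spaces, and let $\nu$ be a probability on $\Xi$. Let $\mathcal N$ be a bounded measurable correspondence on $\Theta\times\Xi$ with nonempty compact values in $\mathbb R^d$. The set of $(\vartheta,z)$ such that $z$ is the $\nu$-integral of a selection of $\mathcal N(\vartheta,\cdot)$ is Borel. For $(\vartheta,z)$ in this set there is a jointly Borel map $f(\vartheta,z,\xi)\in\mathcal N(\vartheta,\xi)$ with $\int f(\vartheta,z,\xi)\,\nu(d\xi)=z$.

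Neither (F2) nor (F3) requires an atomless measure.

**Proof of (i).** We first show by backward induction that $\mathcal E_t$ has nonempty values and closed graph, and that $\mathcal E_t(s)\subseteq\mathcal Z_t(s)$. This is clear for $t=T$. Assume it for $t+1$.

By (F1) and (10), $\mathcal A_t$ has nonempty values and is locally bounded. To see that its graph is closed, let $(s_k,u_k,z_k)\to(s,u,z)$, where $z_k=\mathrm E[Z_k]$ and $Z_k\in\mathcal E_{t+1}(\Gamma_t(s_k,u_k,\xi_t))$. The $Z_k$ are functions of $\xi_t$, whose law does not depend on $k$, and they are dominated by (10). Let $Z$ be given by (F2). Since $\Gamma_t$ is continuous and $\mathcal E_{t+1}$ has closed graph, $Z\in\mathcal E_{t+1}(\Gamma_t(s,u,\xi_t))$ almost surely. Thus $z\in\mathcal A_t(s,u)$.

Because $j_t$ is continuous, the function

$$m_t(s,u)=\min_{z\in\mathcal A_t(s,u)}j_t(s,z)$$

is lower semicontinuous. So is $W_t=\sup_um_t(\cdot,u)$. Hence the correspondence

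$$\mathcal B_t(s)=\{(u,z):z\in\mathcal A_t(s,u),\ j_t(s,z)\ge W_t(s)\}$$

has closed graph. Since $W_t(s)\ge m_t(s,0)$, Proposition 6 shows that its elements satisfy $|u|\le C_t\rho(s)$ and $z\in\mathcal Z_t(s)$.

Similarly, the set $\{(u,z):z\in\mathcal A_t(s,u),\ j_t(s,z)\ge m_t(s,0)\}$ is nonempty and compact. A maximizer of $j_t$ on it maximizes $j_t$ over all $u$ and all $z\in\mathcal A_t(s,u)$. It therefore belongs to $\mathcal B_t(s)$. As $\mathcal E_t$ is the projection of the locally bounded correspondence $\mathcal B_t$, the induction is complete.

Next we choose three Borel maps.

- By (F1), for $z\in\mathcal E_t(s)$ choose $U_t(s,z)$ with $(U_t(s,z),z)\in\mathcal B_t(s)$.
- By (F1), choose $\underline z_t(s,u)\in\mathcal A_t(s,u)$ attaining $m_t(s,u)$.
- By (F3), for $z\in\mathcal A_t(s,u)$ choose $f_t(s,u,z,\xi)\in\mathcal E_{t+1}(\Gamma_t(s,u,\xi))$ with $\mathrm E[f_t(s,u,z,\xi_t)]=z$.

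To meet the boundedness hypothesis of (F3), divide the correspondence by $(1+|s|+|u|)^{2p}\ell_t^{2p}$ and reweight the law of $\xi_t$ by $\ell_t^{2p}/\mathrm E[\ell_t^{2p}]$.

Let $\zeta_0$ be any Borel selection of $\mathcal E_0(s_0)$. Define $\pi_t=U_t(s_t,\zeta_t)$ and

$$\zeta_{t+1}=\begin{cases}f_t(s_t,u_t,\zeta_t,\xi_t),&u_t=U_t(s_t,\zeta_t),\\ f_t(s_t,u_t,\underline z_t(s_t,u_t),\xi_t),&\text{otherwise.}\end{cases}$$

Then $\zeta_t\in\mathcal E_t(s_t)$ at every history. Backward induction from $\zeta_T=(X_T,X_T^2)$ gives $z_t^\pi=\zeta_t$. A deviation to $u$ earns

$$m_t(s_t,u)\le W_t(s_t)\le j_t(s_t,\zeta_t).$$

So $\pi$ is an equilibrium. The value of $\zeta_0$ at a given state $s$ can be any point of $\mathcal E_0(s)$.

Conversely, let $\pi$ be an equilibrium, and suppose that $z_{t+1}^\pi\in\mathcal E_{t+1}(s_{t+1})$ at all histories. Each position $u$ then produces a pair in $\mathcal A_t(s_t,u)$. Optimality gives $j_t(s_t,z_t^\pi)\ge m_t(s_t,u)$ for all $u$. Hence $z_t^\pi\in\mathcal E_t(s_t)$, and induction completes the proof of (i). $\square$

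Parts (ii) and (iii) need a lemma that handles the degenerate transition at $u=0$. For a Borel null set $N\subset S$, let $N^\sharp$ be the union of $N$ with all horizontal lines that meet $N$ in positive length. Put

$$\Phi_t(N)=\{s:\ \mathbb P(\Gamma_t(s,0,\xi_t)\in N^\sharp)>0\}.$$

For a Borel map $f:S\to\mathbb R^2$ with $|f|\le C\rho^2$, put

$$\mathcal L(f)=\Big\{(x,y):\ \limsup_{k\to\infty}\,k\int_{-1/k}^{1/k}|f(x+e,y)-f(x,y)|\,de>0\Big\}.$$

Both $N^\sharp$ and $\mathcal L(f)$ are Borel and null, by Fubini's theorem and the Lebesgue differentiation theorem.

**Lemma B.1.** *Let Assumption 3 hold.*

*(a) The set $\Phi_t(N)$ is Borel and null. If $s\notin\Phi_t(N)$, then for every $u$ we have $\Gamma_t(s,u,\xi_t)\notin N$ almost surely.*

*(b) If $s\notin\Phi_t(\mathcal L(f))$, then $u\mapsto\mathrm E[f(\Gamma_t(s,u,\xi_t))]$ is continuous on $\mathbb R^n$.*

*Proof.* (a) For each $q>0$, the linear map $s\mapsto(r_t(x+cy),qy)$ is invertible. Fubini's theorem gives the first claim.

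The second claim is immediate for $u=0$. Let $u\ne0$ and $s\notin\Phi_t(N)$. The section of $N$ at height $q_ty$ is almost surely null, and $P_t'u$ has a density given $q_t$. The claim follows.

(b) Let $u_k\to u$. By (10), it suffices to prove that $f(\Gamma_t(s,u_k,\xi_t))\to f(\Gamma_t(s,u,\xi_t))$ in probability. Condition on $q_t=q$, put $a=r_t(x+cy)$, and set

$$\chi(e)=f(a+e,qy)-f(a,qy).$$

By Assumption 3, it suffices to show for each $m>0$ that

$$\int_{|b|\le m}|\chi(b'u_k)-\chi(b'u)|\,db\to0. \tag{B.1}$$

For any locally integrable $\varphi$ and any $\tilde u\ne0$, slicing the ball perpendicular to $\tilde u$ gives

$$\int_{|b|\le m}|\varphi(b'\tilde u)|\,db\le\frac{(2m)^{n-1}}{|\tilde u|}\int_{-m|\tilde u|}^{m|\tilde u|}|\varphi(e)|\,de. \tag{B.2}$$

If $u\ne0$, approximate $\chi$ in $L^1$ on a large interval by a continuous function. For that function (B.1) is clear. By (B.2), the approximation error is small uniformly for large $k$.

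If $u=0$, then $(a,qy)\notin\mathcal L(f)$ for almost every value $q$ of $q_t$. The right side of (B.2) with $\varphi=\chi$ then tends to $0$ as $\tilde u\to0$. Terms with $u_k=0$ vanish. This proves (B.1). $\square$

**Proof of (ii).** Start from $z_T(s)=(x,x^2)$ and $N_T=\emptyset$. Suppose that $N_{t+1}$ is Borel and null, and that $z_{t+1}$ is Borel with $z_{t+1}(s)\in\mathcal Z_{t+1}(s)$ for all $s$. Define $\bar z_t$ by (3), and put

$$N_t=\Phi_t\big(N_{t+1}\cup\mathcal L(z_{t+1})\big).$$

For $s\notin N_t$, the objective $u\mapsto j_t(s,\bar z_t(s,u))$ is continuous by Lemma B.1(b). By Proposition 6, every position that does at least as well as $0$ lies in the ball $|u|\le C_t\rho(s)$. The maximizers therefore form a nonempty compact set.

Let $\hat u_t(s)$ be the lexicographically least maximizer, which is Borel by repeated use of (F1). On $N_t$, put $\hat u_t=0$. In both cases Proposition 6 gives $z_t(s):=\bar z_t(s,\hat u_t(s))\in\mathcal Z_t(s)$, so the recursion continues.

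The $z_t$ are the moment pairs of $\hat u$. By Lemma B.1(a), the sets $S\setminus N_t$ are invariant and have null complements. Thus $\hat u$ is a feedback a.e. equilibrium. $\square$

**Proof of (iii).** It suffices to let $\lambda$ range over a bounded cube, on which the constants $C_t$ are uniform. Carry out the preceding construction with $\lambda$ as a parameter. It uses only integrals, countable limits and (F1), so all its objects are jointly Borel in $\lambda$ and their other arguments. The objects $\bar z_t$ and $N_t$ depend on $\lambda$ only through $\lambda_{t+1},\dots,\lambda_{T-1}$.

For $s\notin N_t$, let $g_{\min}$ and $g_{\max}$ be the least and greatest means among the maximizers in (3). Let $Q_t$ be the set of states where $g_{\min}<g_{\max}$. It is jointly Borel in $(s,\lambda)$ by (F1). Outside $N_t\cup Q_t$, all maximizers have the same mean and the same objective value. They therefore have the same moment pair.

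Fix the later coefficients and a state $s\notin N_t$ with $\phi_t(s)\ne0$. Let $g$ and $\tilde g$ be optimal means for the coefficients $\lambda_t$ and $\tilde\lambda_t$. Adding the two optimality inequalities gives the usual monotonicity relation

$$(\tilde\lambda_t-\lambda_t)\,\phi_t(s)\,(\tilde g-g)\ge0 .$$

The open intervals $(g_{\min},g_{\max})$ for different values of $\lambda_t$ are thus disjoint. Only countably many of them can be nonempty. By Fubini's theorem, all the sets $Q_t$ are null for almost every $\lambda$.

Fix such a $\lambda$, and let $\pi$ be an a.e. equilibrium on $(O_t)$. Define null sets by $N_T'=\emptyset$ and

$$N_t'=\Phi_t(N_{t+1}')\cup N_t\cup Q_t\cup(S\setminus O_t). \tag{B.3}$$

We claim that $z_t^\pi=z_t(s_t)$ whenever $s_t\notin N_t'$. This is true at time $T$. If it holds at time $t+1$, Lemma B.1(a) shows that

$$\text{for }s_t\notin\Phi_t(N_{t+1}'),\text{ each position }u\text{ followed by }\pi\text{ gives the pair }\bar z_t(s_t,u). \tag{B.4}$$

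For $s_t\notin N_t'$, the position $\pi_t$ is therefore a maximizer in (3). Since $s_t\notin N_t\cup Q_t$, its pair is $z_t(s_t)$. This proves the claim. Applying it to two equilibria proves (iii). $\square$

### C. Proof of Theorem 9

A joint density implies Assumption 3 and gives $q_t$ a density.

A Borel null cone in $S$ has the form $N=\{x/y\in I\}$ with $I\subset\mathbb R$ null, so $N^\sharp=N$. If $x+cy\ne0$, the ratio $r_t(x+cy)/(q_ty)$ has a density. Consequently,

$$\Phi_t(N)\text{ is a cone contained in }\{x+cy=0\}\text{ for every Borel null cone }N. \tag{C.1}$$

Apply (C.1) to the ray $\{x+cy=0\}$ itself. Lemma B.1(a) then shows that $(O_t)$ is invariant.

In the construction for Theorem 7(ii), suppose that $N_{t+1}$ is a cone and that the components of $z_{t+1}$ are homogeneous of degrees one and two. Then $\mathcal L(z_{t+1})$ is a cone. By (C.1), $N_t$ is a cone disjoint from $O_t$. The objective in (3) is homogeneous of degree two in $(s,u)$. So its lexicographically least maximizer is homogeneous, and $z_t$ has the same homogeneity as $z_{t+1}$. Induction proves (i).

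For (ii), take $\lambda_t=1/(2\gamma_t)$ outside the exceptional set in the proof of Theorem 7(iii). The sets $Q_t$ are null cones. For any equilibrium on $(O_t)$, so are the sets $N_t'$ in (B.3). By (C.1), statement (B.4) applies at every $s_t\in O_t$. The equilibrium value there is $\max_uj_t(s_t,\bar z_t(s_t,u))$, which does not depend on the equilibrium. $\square$

### D. Proofs of Proposition 10 and Theorem 11

**Proof of Proposition 10.** Suppose that the pair at time $t+1$ has the stated form and lies in $\mathcal Z_{t+1}$. This is true at time $T$. Setting $x=1$ and letting $y\downarrow0$ gives $K_{t+1}\ge\alpha_{t+1}^2$ and $R_{t+1}\le(1+C_{t+1})\sqrt{K_{t+1}}$. Therefore

$$\eta_{t+1}\succeq\frac{R_{t+1}^2}{(1+C_{t+1})^2}\,\sigma_t. \tag{D.1}$$

Expanding (3), the objective equals $-u'\eta_{t+1}u+2b'u$ plus a term free of $u$, where $b$ is the vector in braces in (6). Thus (6) is the unique best reply at every history. It is linear in $(x,cy)$, so the pair at time $t$ has the stated form. By Proposition 6, this pair lies in $\mathcal Z_t$. Induction completes the proof. $\square$

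**Proof of Theorem 11.** Since $\gamma\ge1$, the function $\omega=|x|/\gamma+y$ is a weight for both $\tau$ and the linear tolerance. Its constant is independent of $(\gamma_t)$. Let $C_t$ be the resulting constants in Proposition 6, and choose

$$B\ge\max_{t<T}\max\{1,\ 2/r_t,\ 2|c|+4C_t/r_t\}.$$

Let $e_t$ be the supremum of the left side of (7) over the histories in the statement, or $0$ if there are none. Proposition 6 gives $e_t\le C$. Also $e_{T-1}=0$, because the two last-period problems coincide for $x>0$.

Take such a history with $t\le T-2$. Then $\omega(s)\le2x/(BL)$. Both $\pi_t$ and $u_t^{\rm lin}$ lie in the ball $|u|\le C_t\omega(s)$. For $u$ in this ball, write $(X',Y')=\Gamma_t(s,u,\xi_t)$.

On the event $\{\ell_t\le L\}$,

$$|X'-r_tx|\le\frac{(r_t|c|+2C_t)x}{B}\le\frac{r_tx}2,\qquad (BL)^{T-t-1}Y'\le\frac xB\le X'.$$

The next state lies in $O_{t+1}$ almost surely. So on this event the two continuation means differ by at most $Ce_{t+1}x$, and the two second moments differ by at most $Ce_{t+1}x^2$.

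On the whole probability space, $|X'|+Y'\le Cx\ell_t$. By Proposition 6, both continuation means are bounded by $Cx\ell_t$ in absolute value. Both second moments are bounded by $Cx^2\ell_t^2$.

Put $e=e_{t+1}+\varepsilon(L)$ and take expectations. Uniformly on the ball, the means produced by $u$ under the two continuations are bounded by $Cx$ and differ by at most $Cex$. The second moments differ by at most $Cex^2$. The two tolerances agree at $s$ and are at most $x$. Hence

$$|J_t^\pi(u)-J_t^{\rm lin}(u)|\le Cex^2 .$$

Using the quadratic form of $J_t^{\rm lin}$ and the optimality of $\pi_t$ for $J_t^\pi$, we obtain

$$(\pi_t-u_t^{\rm lin})'\eta_{t+1}(\pi_t-u_t^{\rm lin})=J_t^{\rm lin}(u_t^{\rm lin})-J_t^{\rm lin}(\pi_t)\le Cex^2 .$$

By (D.1), $|\pi_t-u_t^{\rm lin}|\le Cx\sqrt e$.

By Proposition 6, the polynomials $g_{t+1}^{\rm lin}$ and $h_{t+1}^{\rm lin}$ in $(x,y)$ have coefficients bounded by $C$. Under the linear continuation, the mean and second moment are therefore Lipschitz in $u$ on the ball, with constants $C$ and $Cx$. Since $e\le C$, these bounds give

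$$e_t\le C\sqrt{e_{t+1}+\varepsilon(L)}.$$

Iterating from $e_{T-1}=0$ and using $\varepsilon(L)\le C$ proves (7). $\square$
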